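\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pol}{\mathcal{C}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\vqml}{\textsf{VQML}}
\newcommand{\emptystate}{\varnothing}

\title{Stability of Hypergraph Matchings:\\ A Short Proof in the Polar Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items of finitely many classes enter an initially empty system, as independent Poisson
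processes with positive rates~$\lambda$, and leave in groups prescribed by a finite
hypergraph with integer multiplicities. Mathieu (2026) proved that such a system can be
stabilized exactly when $\lambda$ is interior to the cone of the hyperedges, and that the
policy Virtual-Queue Match-the-Longest (\vqml{}), with its canonical tie-breaking rule,
then makes it positive recurrent.

We give a simpler proof of the whole theorem. It rests on one observation: just after each
decision, the virtual queue of \vqml{} lies in the polar cone of the hyperedges. On that
cone, the stability condition is itself the drift inequality that positive recurrence
requires, and no MaxWeight analysis is needed. The same proof shows that the policy stays
maximally stable if its best-scoring hyperedge is replaced by any hyperedge of positive
score, chosen as a function of the virtual queue.
\end{abstract}

\section{Introduction}\label{sec:intro}

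A stochastic matching system stores randomly arriving items until a policy removes them in
admissible groups. The groups are the hyperedges of a hypergraph, that is, the
columns~$A_k$ of its incidence matrix~$A$. One wants to know for which arrival
rates~$\lambda$ some policy keeps the stock of items under control.

Mairesse and Moyal~\cite{MM16} answered this for simple graphs. For hypergraphs,
Mathieu~\cite{Mat26} and, independently, Nguyen and Bu\v{s}i\'c~\cite{NB1} found the
criterion: $\lambda$ must be interior to the cone generated by the~$A_k$. In terms of the
\emph{polar cone}
\[
\pol \;=\; \{\, y \in \R^n : \langle y, A_k\rangle \leq 0 \text{ for every hyperedge } k \,\},
\]
this says that $\langle y, \lambda\rangle < 0$ for every nonzero $y \in \pol$. The main
theorem of~\cite{Mat26} also names a policy that works whenever the criterion holds. This
policy, \vqml{}, orders matchings before their items are present, and records surpluses and
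shortages in a virtual queue with values in~$\Z^n$.

In~\cite{Mat26}, the vectors of~$\pol$ serve as certificates of instability, while the
virtual queue is analyzed on the whole of~$\Z^n$. We observe that the virtual queue, read
just after each decision rather than just before, \emph{never leaves}~$\pol$. The
criterion therefore applies directly to the current state of the policy.

\paragraph*{Contributions.}
\begin{itemize}
\item \emph{An invariant of \vqml{}} (Lemma~\ref{lem:confine}). From the empty start and
under the canonical rule, the virtual queue is a random walk reflected in~$\pol$. The
reason is that a hyperedge whose constraint is broken by an arrival must contain the
arriving class, so that ordering this hyperedge cancels the arrival.
\item \emph{A simpler proof of \cite[Thm.~3.1]{Mat26}}, restated in full as
Theorem~\ref{thm:main}. The gain is in the sufficiency half, which is the long one. It now
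consists of the invariant and three paragraphs (Proposition~\ref{prop:pr}), and it yields
positive recurrence directly. Necessity and convex duality already have short proofs,
which we include without claiming novelty.
\item \emph{More maximally stable policies} (Remark~\ref{rem:any}). The proof never uses
that \vqml{} maximizes a score. A fixed priority order among the hyperedges of positive
score is enough for maximal stability.
\end{itemize}

After the related work (Section~\ref{sec:related}), Section~\ref{sec:model} states the
theorem, Section~\ref{sec:necessity} proves necessity, and Section~\ref{sec:sufficiency}
proves sufficiency and compares the argument with the earlier ones.
Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\paragraph*{Matching on graphs.}
The stability region of a simple graph is described through independent sets
in~\cite{MM16} and through the incidence matrix in~\cite{CMV25}. The random-walk argument
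for necessity comes from~\cite{MM16}. Our invariant has a familiar counterpart there:
under a greedy policy, the nonempty classes always form an independent set. The induction
behind that fact, also used for greedy policies in~\cite[proof of Prop.~4.2]{Mat26}, is
applied here to virtual scores in place of physical queues.

\paragraph*{Hypergraphs.}
Rahme and Moyal~\cite{RM21} obtained necessary conditions and solved particular families.
The general criterion is proved in~\cite{Mat26} with \vqml{}, and in~\cite{NB1,NB2} with
policies that assign each item to a hyperedge when it arrives. Another sufficiency
argument, for a notion of stability based on returns to a bounded set, appears
in~\cite{NB4}. Section~\ref{sec:comparison} returns to these proofs.

\paragraph*{Policies and drift arguments.}
The signed virtual queue and the list of incomplete matchings are due to Nazari and
Stolyar~\cite{NS19}. \vqml{}~\cite{CMV25,Mat26} is a version of their policy without
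rewards, analyzed so far as a MaxWeight policy~\cite{TE92}. We keep the usual quadratic
Lyapunov function, but bound the effect of a decision as in the convergence proof of the
perceptron~\cite{Nov62}, using only the sign of one scalar product. To steer the virtual
queue to zero, we borrow two ideas from~\cite[Lemma~A.1]{Mat26}: let the missing items
arrive, and watch the total surplus. To our knowledge, the confinement to~$\pol$ had not
been noticed.

\section{Model and main result}\label{sec:model}

The model and the notions of stability are those of~\cite{Mat26}.

\subsection{Model and policies}

A hypergraph~$G$ with $n$ classes and $m$ hyperedges is given by a matrix
$A \in \N^{n \times m}$ with nonzero columns $A_1, \dots, A_m$, where
$\N = \{0, 1, \dots\}$. Class~$i$ receives items as a Poisson process of rate
$\lambda_i > 0$, independently of the other classes. We number the arrival epochs
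$t = 0, 1, \dots$, and write $a(t) = e_i$, the $i$-th unit vector, if the item of
epoch~$t$ has class~$i$. The vectors $a(t)$ are i.i.d., with mean
$\bar\lambda = \lambda / \|\lambda\|_1$.

At each epoch, a \emph{policy} may activate any number of hyperedges. An activation of~$k$
removes $A_{i,k}$ items of each class~$i$, and these items must be present. Policies may
idle, randomize, and look at past or future arrivals. Let $X(t) \in \N^n$ be the queue
vector at the beginning of epoch~$t$, with $X(0) = 0$. If $M(t) \in \N^m$ counts the
activations before epoch~$t$, then
\begin{equation}\label{eq:balance}
X(t) \;=\; \sum_{u<t} a(u) \;-\; A\,M(t) .
\end{equation}
Inequalities between vectors are componentwise, and so are the positive and negative parts
in $q = q^+ - q^-$. We write $\cone(A) = A\,\R^m_{\geq 0}$.

\subsection{Stability notions}

A policy is \emph{stable} if
\begin{equation}\label{eq:stable}
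\lim_{K \to \infty}\ \limsup_{T \to \infty}\ \frac1T \sum_{t<T}
\PP\bigl(\|X(t)\|_1 \geq K\bigr) \;=\; 0 .
\end{equation}
It is \emph{Markovian} if it keeps an internal state $Y(t)$ in a countable set, starting
from a fixed value~$y_0$, and if $X(t)$, $Y(t)$, $a(t)$ and possibly fresh randomness
determine both the activations of epoch~$t$ and $Y(t+1)$. Then $S(t) = (X(t), Y(t))$ is a
time-homogeneous Markov chain started at the \emph{empty state}
$\emptystate = (0, y_0)$. Such a policy is \emph{positive recurrent} if the communicating
class of~$\emptystate$ is positive recurrent, that is, if the return time
to~$\emptystate$ has finite mean. Since epochs occur at a constant rate, the notion is the
same in continuous time.

\subsection{Characterization of stability}

\begin{theorem}[{Mathieu~\cite[Thm.~3.1]{Mat26}}]\label{thm:main}
For every hypergraph~$G$ as above and every $\lambda \in \R^n_{>0}$, these five conditions
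are equivalent:
\begin{enumerate}
\item[(i)] some policy is stable;
\item[(i$'$)] some Markovian policy is positive recurrent;
\item[(ii)] $\langle y, \lambda\rangle < 0$ for all $y \in \pol \setminus \{0\}$;
\item[(iii)] $A$ has rank~$n$ and $\lambda = A\mu$ for some $\mu \in \R^m_{>0}$; or,
equivalently, $\lambda \in \interior\cone(A)$;
\item[(iii$'$)] $\lambda = A\mu$ for some $\mu \in \R^m_{\geq 0}$ such that the
columns~$A_k$ with $\mu_k > 0$ span~$\R^n$.
\end{enumerate}
When they hold, \vqml{} with the canonical rule (Section~\ref{sec:policy}) is positive
recurrent and stable. As this policy has no parameter and depends on~$G$ only, it is
\emph{maximally stable}: it is stable whenever some policy is.
\end{theorem}

\emph{Proof structure.} Lemma~\ref{lem:duality} identifies the three geometric conditions.
The rest is the cycle
\[
\text{(i)} \;\Rightarrow\; \text{(ii)} \;\Rightarrow\; \text{\vqml{} is positive recurrent}
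\;\Rightarrow\; \text{(i$'$)} \;\Rightarrow\; \text{(i)} .
\]
Besides the law of large numbers, the central limit theorem and basic facts on countable
Markov chains, we use two textbook results.
\begin{itemize}
\item \emph{Separation}~\cite[\S11]{Roc70}. If $z$ is not an interior point of a nonempty
convex set $D \subseteq \R^n$, then some $y \neq 0$ satisfies
$\langle y, x\rangle \leq \langle y, z\rangle$ for all $x \in D$.
\item \emph{Foster's criterion}~\cite[Ch.~5, Thm.~1.1]{B99}. An irreducible countable
Markov chain is positive recurrent if some nonnegative function of the state has a mean
one-step increment that is finite at every state, and at most~$-1$ outside a finite set.
\end{itemize}

\subsection{Equivalent forms of the condition}

The next lemma is standard convex geometry; we argue as in~\cite[Lemma~3.3]{Mat26}.

\begin{lemma}[Duality]\label{lem:duality}
Condition~(ii), the two forms of~(iii), and~(iii$'$) are equivalent.
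\end{lemma}

\begin{proof}
If $\lambda \notin \interior\cone(A)$, separation gives $y \neq 0$ with
$\langle y, x\rangle \leq \langle y, \lambda\rangle$ on $\cone(A)$. Taking $x = cA_k$ with
$c \to \infty$ shows that $y \in \pol$, and taking $x = 0$ shows that
$\langle y, \lambda\rangle \geq 0$. So (ii) implies $\lambda \in \interior\cone(A)$.

If $\lambda \in \interior\cone(A)$, then $A$ has rank~$n$, and
$\lambda - \eta \sum_k A_k \in \cone(A)$ for some $\eta > 0$. This writes $\lambda$ as
$A\mu$ with all $\mu_k \geq \eta$, which is the first form of~(iii), and (iii$'$) follows.

Under~(iii$'$), let $y \in \pol \setminus \{0\}$. No term of
$\langle y, \lambda\rangle = \sum_k \mu_k \langle y, A_k\rangle$ is positive, and some term
is nonzero because $y$ cannot be orthogonal to a spanning family. This gives~(ii).
\end{proof}

\section{Necessity}\label{sec:necessity}

We follow~\cite{MM16} and~\cite[Prop.~5.1]{Mat26}.

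\begin{proposition}[Necessity]\label{prop:necessity}
If (ii) fails, no policy is stable.
\end{proposition}

\begin{proof}
Take $y \in \pol$ with $\|y\|_\infty = 1$ and $\langle y, \lambda\rangle \geq 0$.
By~\eqref{eq:balance}, on every trajectory of every policy,
\[
\|X(t)\|_1 \;\geq\; \langle y, X(t)\rangle \;\geq\; \sum_{u<t} \langle y, a(u)\rangle .
\]
The summands are i.i.d., bounded, not almost surely zero, and of nonnegative mean. By the
law of large numbers if the mean is positive, and by the central limit theorem if it is
zero, $\liminf_t \PP(\|X(t)\|_1 \geq K) \geq \frac12$ for every~$K$. Hence
\eqref{eq:stable} fails.
\end{proof}

\section{Sufficiency: a reflected random walk}\label{sec:sufficiency}

\subsection{The policy \texorpdfstring{\vqml{}}{VQML}}\label{sec:policy}

The internal state~$Y$ of \vqml{} is a finite list of hyperedges, the \emph{backlog},
which is initially empty. The \emph{virtual queue} is
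\[
Q \;=\; X - \sum_{k \in Y} A_k \;\in\; \Z^n ,
\]
where the sum runs over the entries of the list, repetitions included. The \emph{score} of
hyperedge~$k$ at $q \in \Z^n$ is $\langle q, A_k\rangle$, so that $q \in \pol$ means that
no score is positive. For $q \notin \pol$, let $k(q)$ be the hyperedge of highest score,
the lowest index winning ties. Epoch~$t$ has three steps.
\begin{enumerate}
\item \emph{Planning.} If $Q(t) \notin \pol$, append two copies of $k(Q(t))$ to the
backlog. Otherwise do nothing.
\item \emph{Arrival.} Add $a(t)$ to~$X$.
\item \emph{Execution.} Go once through the backlog, from its oldest entry to its newest.
If $X \geq A_k$ when the turn of an entry~$k$ comes, activate~$k$ and delete the entry.
\end{enumerate}
This is \vqml{} with the \emph{canonical rule}~\cite[\S6.1, \S6.2 and App.~A]{Mat26}. It is
Markovian, since there are countably many finite lists.

Let $R(t)$ be the virtual queue just after the planning step of epoch~$t$. Thus
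$R(t) = f(Q(t))$, where
\[
f(q) \;=\;
\begin{cases}
q & \text{if } q \in \pol,\\
q - 2A_{k(q)} & \text{if } q \notin \pol.
\end{cases}
\]
An execution subtracts the same vector from $X$ and from $\sum_{k \in Y} A_k$, so it leaves
the virtual queue unchanged. Hence $Q(t+1) = R(t) + a(t)$, which is the recursion that
defines~$Q$ in~\cite{Mat26}, and $R$ is a Markov chain on its own:
\begin{equation}\label{eq:walk}
R(0) = 0, \qquad R(t+1) \;=\; f\bigl(R(t) + a(t)\bigr) .
\end{equation}

\subsection{The walk stays in the polar cone}

One arrival may turn many scores positive, but a single planning step repairs them all.

\begin{lemma}[Confinement]\label{lem:confine}
If $r \in \pol \cap \Z^n$ and $r + e_j \notin \pol$, then $f(r + e_j) \leq r - e_j$.
Consequently, $R(t) \in \pol$ for every~$t$.
\end{lemma}

\begin{proof}
The score of $k = k(r + e_j)$ is positive at $r + e_j$ and not at~$r$, so $A_{j,k} > 0$.
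Thus $A_k \geq e_j$, and $f(r + e_j) = r + e_j - 2A_k \leq r - e_j$. As $A$ is nonnegative,
lowering the coordinates of~$r$ raises no score, so $f(r + e_j) \in \pol$. This also holds,
trivially, when $r + e_j \in \pol$, and the second claim follows from~\eqref{eq:walk} by
induction.
\end{proof}

\subsection{Positive recurrence of \texorpdfstring{\vqml{}}{VQML}}

\begin{proposition}[Sufficiency]\label{prop:pr}
Under~(ii), \vqml{} with the canonical rule is positive recurrent.
\end{proposition}

\begin{proof}
Let $\mathcal{R}$ be the set of states that the chain~$R$ can reach from~$0$. By
Lemma~\ref{lem:confine}, $\mathcal{R} \subseteq \pol$. Since $\lambda > 0$,
condition~(ii) implies that
\begin{equation}\label{eq:pointed}
\text{the only nonnegative vector of $\pol$ is $0$.}
\end{equation}

\emph{The walk can return to $0$.} Fix a state of~$\mathcal{R}$. Among the states reachable
from it, choose~$r$ with $\|r^+\|_1$ minimal. From~$r$, let $r_i^-$ items of each class~$i$
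arrive in a row, in any order; this has positive probability. Until something is planned,
the virtual queue~$q$ lies between $r$ and $r + r^- = r^+$, so that $q^+ = r^+$. A
hyperedge of positive score at~$q$ contains a class~$i$ with $q_i > 0$, so planning it
would give $\|f(q)^+\|_1 < \|r^+\|_1$, against the choice of~$r$. Hence these arrivals
trigger no planning, and the walk reaches~$r^+$, which is~$0$ by~\eqref{eq:pointed}. So
$R$ is irreducible on~$\mathcal{R}$.

\emph{It returns in finite mean time.} Let $b = 4\max_k \|A_k\|_2^2$. A planned hyperedge
has positive score, so expanding the square gives $\|f(q)\|_2^2 \leq \|q\|_2^2 + b$ for
all~$q$. The unit vectors of~$\pol$ form a compact set, so (ii) provides $\varepsilon > 0$
such that $\langle y, \bar\lambda\rangle \leq -\varepsilon\|y\|_2$ on~$\pol$. For
$r \in \mathcal{R}$, therefore,
\begin{equation}\label{eq:drift}
\E\,\|f(r + a(t))\|_2^2 - \|r\|_2^2
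\;\leq\; 2\langle r, \bar\lambda\rangle + 1 + b
\;\leq\; -2\varepsilon\|r\|_2 + 1 + b .
\end{equation}
This is at most~$-1$ for all but finitely many~$r$. By Foster's criterion,
$\tau = \inf\{t \geq 1 : R(t) = 0\}$ has finite mean.

\emph{The system is then empty.} Nothing is planned at epoch~$\tau$: otherwise
Lemma~\ref{lem:confine} would give $0 = R(\tau) \leq R(\tau-1) - a(\tau-1)$, and
$R(\tau-1)$ would contradict~\eqref{eq:pointed}. So $Q(\tau) = 0$, that is,
$X(\tau) = \sum_{k \in Y(\tau)} A_k$. An entry~$k$ of $Y(\tau)$ would then satisfy
$X(\tau) \geq A_k$. As the queues only decrease during an execution step, this entry would
have been deleted at epoch $\tau - 1$. Hence the backlog is empty and $X(\tau) = 0$. Thus
$S(\tau) = \emptystate$, and the return time to~$\emptystate$ has finite mean.
\end{proof}

\begin{remark}[Any positive score will do]\label{rem:any}
The only property of $k(q)$ used above is $\langle q, A_{k(q)}\rangle > 0$.
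Proposition~\ref{prop:pr} thus holds for every map $q \mapsto k(q)$ on
$\Z^n \setminus \pol$ with this property. For instance, the policy may test the hyperedges
in a fixed order and plan two copies of the first one whose score is positive.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:duality} and Propositions~\ref{prop:necessity} and~\ref{prop:pr}, it only
remains to check that a positive recurrent Markovian policy is stable. Let $\pi$ be its
stationary law on the class of~$\emptystate$. Stationarity gives
$\pi(z) \geq \pi(\emptystate)\,\PP(S(t) = z)$ for every state~$z$ and epoch~$t$. Hence
\[
\sup_t\, \PP\bigl(\|X(t)\|_1 \geq K\bigr)
\;\leq\; \frac{\pi(\|X\|_1 \geq K)}{\pi(\emptystate)}
\;\xrightarrow[K \to \infty]{}\; 0 ,
\]
which implies~\eqref{eq:stable}.
\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:comparison}

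The proof in~\cite{Mat26} also ends with Foster's criterion. It relies on three lemmas,
whose main arguments are no longer needed.
\begin{itemize}
\item \emph{Drift}~\cite[Lemma~6.2]{Mat26}. On~$\Z^n$, arrivals may push the virtual queue
outward, and planning must be shown to outweigh them. That is done by comparing the
MaxWeight decision with a positive solution of $A\mu = \bar\lambda$. The comparison uses
the smallest entry of this solution, a bound on its total mass against the budget of two
copies, and a lower bound on $\|A^\top q\|_1$. On~$\pol$, the mean arrival already points
inward. There is nothing to compare, and \eqref{eq:drift} is read off~(ii).
\item \emph{Accessibility}~\cite[Lemma~A.1]{Mat26}. On~$\Z^n$, this takes a lexicographic
descent with three cases. In one of them no item is missing, so that every arrival raises
the surplus. By~\eqref{eq:pointed}, every nonzero state of our walk misses an item, and one
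extremal choice replaces the case analysis.
\item \emph{Physical queues}~\cite[Lemma~6.1]{Mat26}. The bounds on the backlog and on the
physical queues in terms of the virtual queue are not used. We inspect the physical system
at the single epoch~$\tau$.
\end{itemize}
These lemmas also serve purposes outside the main theorem, which we do not pursue: an
explicit bound on the mean queue, and stability in the sense of~\eqref{eq:stable} under
tie-breaking rules that may plan hyperedges of score zero.

The proof in~\cite{NB1} splits each queue by hyperedge, compares a MaxWeight rule with a
randomized assignment policy, and reaches~(iii) through intermediate criteria on
assignment rates. The argument of~\cite[Lemma~5.1]{NB4} is much shorter. Its policy waits
until the queue vector enters $\cone(A)$, then activates a rounded-down fractional
matching; the waiting time is bounded through the extreme rays of~$\pol$ and the
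Hsu--Robbins--Erd\H{o}s theorem. That lemma concludes that a bounded set is reached in
finite mean time. It gives neither the return to the empty state required by~(i$'$) nor
the statement on \vqml{}, both of which Proposition~\ref{prop:pr} provides.

\section{Conclusion and open questions}\label{sec:conclusion}

Both halves of Theorem~\ref{thm:main} take place in the polar cone. If some nonzero vector
of~$\pol$ has a nonnegative scalar product with~$\lambda$, it defeats every policy. If none
has, then arrivals draw every distant point of~$\pol$ toward the origin, and a policy only
needs to keep its virtual queue in~$\pol$ by planning hyperedges of positive score.

Lemma~\ref{lem:confine} uses that $A$ has nonnegative integer entries and that items arrive
one at a time. We do not know whether a similar invariant exists for the weights of
arbitrary sign considered in~\cite{NB2,NB4}. Also, Remark~\ref{rem:any} leaves the choice
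of the planned hyperedge free, and one may ask which choice gives the shortest queues.

\begin{thebibliography}{99}

\bibitem{B99}
P.~Br\'emaud.
\emph{Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues}.
Springer, 1999.

\bibitem{CMV25}
C.~Comte, F.~Mathieu, et al.
Online stochastic matching: a polytope perspective.
arXiv:2112.14457.

\bibitem{MM16}
J.~Mairesse and P.~Moyal.
Stability of the stochastic matching model.
\emph{Journal of Applied Probability}, 53(4):1064--1077, 2016.

\bibitem{Mat26}
F.~Mathieu.
Online stochastic matchings: stability on hypergraphs.
arXiv:2607.18935, 2026.

\bibitem{NS19}
M.~Nazari and A.~L. Stolyar.
Reward maximization in general dynamic matching systems.
\emph{Queueing Systems}, 91:143--170, 2019. arXiv:1608.01646.

\bibitem{NB1}
D.~D. Nguyen and A.~Bu\v{s}i\'c.
Stability in stochastic hypergraph matching~I: necessary and sufficient criteria.
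arXiv:2607.23778, 2026.

\bibitem{NB2}
D.~D. Nguyen and A.~Bu\v{s}i\'c.
Stability in stochastic hypergraph matching~II: weights, batch arrivals, and continuous time.
arXiv:2607.26894, 2026.

\bibitem{NB4}
D.~D. Nguyen and A.~Bu\v{s}i\'c.
Stability in stochastic hypergraph matching~IV: \texttt{NCOND} and general-weight case revisited.
arXiv:2612.25965, 2026.

\bibitem{Nov62}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, volume~12,
pages 615--622, 1962.

\bibitem{RM21}
Y.~Rahme and P.~Moyal.
A stochastic matching model on hypergraphs.
\emph{Advances in Applied Probability}, 53(4):951--980, 2021.

\bibitem{Roc70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{TE92}
L.~Tassiulas and A.~Ephremides.
Stability properties of constrained queueing systems and scheduling policies for maximum
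throughput in multihop radio networks.
\emph{IEEE Transactions on Automatic Control}, 37(12):1936--1948, 1992.

\end{thebibliography}

\end{document}
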